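# The Approximation Threshold of the Gray-Wyner Rate-Distortion Function under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the weighted sum rate of the Gray-Wyner lossy source coding system is studied as a computational problem whose input is a finite source with arbitrary distortion tables. Removing any one of the three links leaves a convex program. We show that the best of these three programs is within an explicit factor $\gamma(\boldsymbol\alpha)\le 8/7$ of the optimum, where $\boldsymbol\alpha$ is the vector of link prices. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves a smaller constant factor at any fixed rational prices. The factor exceeds one exactly when the common link costs more than each private link but less than both together, and exact computation is NP-hard at all such rational prices. Lossy Wyner's common information is treated as an example.

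## I. Introduction

The Gray-Wyner system [1] serves two decoders through one common link and two private links. Its rate-distortion (RD) region has a single-letter description. However, the optimization over the auxiliary random variable is not convex, so the description does not by itself provide an efficient way to evaluate the region.

Explicit evaluations concern special sources. For bivariate Gaussian sources, Viswanatha *et al.* computed the lossy Wyner's common information (CI) in [3]. Sula and Gastpar found the tradeoff between the common rate and the sum of the private rates in [4], and Yu characterized the whole region in [5]. Chen *et al.* [2] described the region through a weighted sum rate $R_{\boldsymbol\alpha}(D_1,D_2)$, called the RD function, and evaluated it for Gaussian sources and test channels. They interpreted the weights as link prices and observed that, outside a triangle of prices, the problem degenerates into point-to-point coding or successive refinement. Those cases can be computed by the methods of Blahut [6] and of Tuncel and Rose [7].

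Hardness results are known for related quantities. Bruno and Vaccaro [8] proved that lossless Wyner's CI is NP-hard to compute. Leditzky *et al.* [9] did the same for the multiple access capacity region, using two-player games. In both results, the excluded error tends to zero as the alphabets grow. Barman and Fawzi [10] found a sharp constant approximation factor for a one-shot quantity, the optimal success probability of a channel code.

The division of the prices in [2] suggests a question that, to our knowledge, has not been studied. *How well do the degenerate cases approximate the RD function inside the triangle, and can any efficient algorithm do better?* Our contributions are as follows.

- For finite sources with arbitrary distortion tables, we show that the rational prices in the triangle of [2] are exactly those at which the RD function cannot be computed in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$.
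- Under the Exponential Time Hypothesis (ETH), we determine the best polynomial-time approximation factor at every fixed rational price vector. It is attained by removing one link, and its largest value is $8/7$.

The lower bound uses the game of Dinur and Manurangsi [11], together with their idea that many disjoint walks force approximate agreement. Their theorem allows one answer per question. A source code may use polynomially many answers, distributed arbitrarily, and we prove the corresponding statement by an entropy argument. The hashing that turns the game into a source is in the spirit of Feige's partition systems [12].

Section II formulates the problem, and Section III states the results. The two theorems are proved in Sections IV and V, and Section VI concludes. Two combinatorial lemmas are proved in the appendices.

## II. System Model and Problem Formulation

### A. System Model of the Lossy Gray-Wyner Network

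The encoders observe a memoryless source $X=(X_1,X_2)$ and send three messages at rates $R_0,R_1,R_2$. Decoder $i\in\{1,2\}$ receives messages $0$ and $i$. It must reproduce $X_i$ with average distortion at most $D_i$ under a measure $d_i:\mathcal X_i\times\hat{\mathcal X}_i\to[0,\infty)$. Alphabets are finite unless stated otherwise, and logarithms are binary.

**Lemma 1 (Single-letter characterization [1], in the form of [2, Lemma 1]).** *A triple $(R_0,R_1,R_2)$ is achievable if and only if some $p(u,\hat x_1,\hat x_2|x)$ satisfies*
$$R_0\ge I(X;U),\qquad R_i\ge I(X;\hat X_i|U),\qquad \mathbb E\,d_i(X_i,\hat X_i)\le D_i,\quad i=1,2.$$

For nonnegative prices $\boldsymbol\alpha=(\alpha_0,\alpha_1,\alpha_2)$, the RD function is
$$R_{\boldsymbol\alpha}(D_1,D_2)=\min\Big\{\alpha_0I(X;U)+\sum_{i=1}^2\alpha_iI(X;\hat X_i|U)\Big\},\tag{1}$$
where the minimum is subject to the distortion constraints.

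Write $r_0,r_1,r_2$ for the three informations in (1). Making $\hat X_1$ and $\hat X_2$ conditionally independent given $(X,U)$ changes neither these informations nor the distortions. It ensures $I(X;\hat X_2|U,\hat X_1)\le r_2$, and hence
$$I(X;\hat X_i)\le r_0+r_i,\qquad I(X;\hat X_1,\hat X_2)\le r_0+r_1+r_2.\tag{2}$$

Replacing $U$ by $(U,\hat X_1)$ then gives rates at most $(r_0+r_1,0,r_2)$, and symmetrically for $\hat X_2$. A private price above $\alpha_0$ may therefore be lowered to $\alpha_0$ without changing (1). Since $R_{\boldsymbol\alpha}=0$ when $\alpha_0=0$, we normalize
$$\alpha_0=1,\qquad 0\le\alpha_1,\alpha_2\le1.$$

### B. Expression of the Computational Problem

The prices are fixed rational numbers. An instance consists of the tables $p(x_1,x_2)$, $d_1$, $d_2$ and feasible levels $D_1,D_2$, all rational. A *$\kappa$-approximation* takes an instance and a rational $\tau>0$, written in binary, and returns a number in
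$$[R_{\boldsymbol\alpha},\ \kappa R_{\boldsymbol\alpha}+\tau].$$
To *compute* $R_{\boldsymbol\alpha}$ means to give a $1$-approximation. All algorithms are deterministic.

We use ETH through its standard consequence that satisfiability of 3-CNF formulas with $m_0$ clauses cannot be decided in time $2^{o(m_0)}$ [14].

## III. Main Results and Approximation Threshold of the RD Function

Define
$$t_0=\alpha_1+\alpha_2-1,\qquad t_1=1-\alpha_1,\qquad t_2=1-\alpha_2,$$
so that $t_0+t_1+t_2=1$. The nondegenerate prices of [2] form the triangle
$$\mathcal D^{NZ}=\{\boldsymbol\alpha:t_0,t_1,t_2>0\}.$$
Set $\gamma(\boldsymbol\alpha)=1$ outside this triangle. Inside it, set
$$\gamma(\boldsymbol\alpha)=1+\left(\frac1{\alpha_1+\alpha_2-1}+\frac{\alpha_1}{1-\alpha_1}+\frac{\alpha_2}{1-\alpha_2}\right)^{-1}.\tag{3}$$
The sum in parentheses equals $\sum_j\alpha_j/t_j=\sum_j1/t_j-2\ge7$. Thus $\gamma\le8/7$, with equality at $\boldsymbol\alpha=(1,2/3,2/3)$.

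We first treat the degenerate systems. Restricting (1) to constant $U$, to $U=\hat X_1$, and to $U=\hat X_2$ gives, respectively,
$$\begin{aligned}
T_0&=\min\{\alpha_1I(X;\hat X_1)+\alpha_2I(X;\hat X_2)\},\\
T_1&=\min\{(1-\alpha_2)I(X;\hat X_1)+\alpha_2I(X;\hat X_1,\hat X_2)\},\\
T_2&=\min\{(1-\alpha_1)I(X;\hat X_2)+\alpha_1I(X;\hat X_1,\hat X_2)\}.
\end{aligned}$$
By (2), $T_j$ is the optimal cost when link $j$ is removed. Let $T=\min_jT_j$.

**Lemma 2.** *The value $T$ can be computed in polynomial time, and*
$$R_{\boldsymbol\alpha}\le T\le\gamma(\boldsymbol\alpha)R_{\boldsymbol\alpha}.$$

*Proof.* Each $T_j$ minimizes a convex function of $p(\hat x_1,\hat x_2|x)$ over a rational polytope. Inside the objective, mix this channel with a fraction $\tau'$ of the uniform channel. This preserves convexity, bounds the gradient, and changes the value by $O(\tau'\log(|\hat{\mathcal X}_1||\hat{\mathcal X}_2|/\tau'))$. The ellipsoid method [15] therefore computes $T_j$ in polynomial time.

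The first inequality holds by restriction. For the second, let $(r_0,r_1,r_2)$ be optimal in (1). Then (2) gives
$$T_j\le R_{\boldsymbol\alpha}+t_jr_j,\qquad j=0,1,2.$$
If some $t_j\le0$, then $T=R_{\boldsymbol\alpha}$. Otherwise,
$$R_{\boldsymbol\alpha}=\sum_j\frac{\alpha_j}{t_j}\,t_jr_j\ge\frac{T-R_{\boldsymbol\alpha}}{\gamma-1}.\qquad\blacksquare$$

**Remark 1.** The same loss occurs asymptotically for the quadratic Gaussian sources of [2]. Take unit variances, correlation $\rho=1-2^{-2r_0}$, and $D_i=2^{-2(r_0+r_i)}$. Writing $X_i=\sqrt\rho\,U+\sqrt{1-\rho}\,N_i$ with independent standard Gaussians shows that $(r_0+\frac12,r_1,r_2)$ is achievable. The Shannon lower bounds give $T_j\ge\sum_l\alpha_lr_l+t_jr_j$. For $\boldsymbol\alpha\in\mathcal D^{NZ}$, taking $r_j=r/t_j$ and $r\to\infty$ yields $T/R_{\boldsymbol\alpha}\to\gamma$.

### A. Exact Computation of the RD Function

**Theorem 1.** *Fix rational prices $\boldsymbol\alpha$. If $\boldsymbol\alpha\notin\mathcal D^{NZ}$, the RD function can be computed in polynomial time. If $\boldsymbol\alpha\in\mathcal D^{NZ}$, it is NP-hard to estimate it within additive error $t/|\mathcal X_1|$, where $t=\min_jt_j$.*

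*Proof.* The first statement follows from Lemma 2. The second is proved in Section IV, where a formula is turned into a source. A satisfying assignment lets one short common message serve both decoders, and a dual bound shows that every code costs more when no such assignment exists. $\blacksquare$

### B. Approximation of the RD Function

Our main result is that Lemma 2 cannot be improved by any efficient method.

**Theorem 2.** *Fix rational prices $\boldsymbol\alpha\in\mathcal D^{NZ}$. The RD function has a polynomial-time $\gamma(\boldsymbol\alpha)$-approximation. Under ETH, it has no polynomial-time $(\gamma(\boldsymbol\alpha)-\varepsilon)$-approximation for any $\varepsilon>0$. This holds even when $X_1=X_2$ is uniform, the distortion tables take values in $\{0,1\}$, and $D_1=D_2=0$.*

*Proof.* The algorithm is that of Lemma 2. In Section V, we construct sources from formulas so that a prescribed rate triple is achievable if the formula is satisfiable. If it is unsatisfiable, no code is substantially cheaper than the best of the three triples obtained by moving the rate of one link onto the others. $\blacksquare$

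**Remark 2.** Section V-C extends the lower bound to small positive distortion levels, and to squared error with prescribed finite sets of reconstruction vectors. We make no hardness claim for Hamming distortion or for the lossless system.

### C. Wyner's Common Information

Let $R_{12}=\min I(X;\hat X_1,\hat X_2)$ be the joint RD function. The lossy Wyner's CI $C_W(D_1,D_2)$ is the least $R_0$ among achievable triples with $R_0+R_1+R_2=R_{12}$ [3]. Applying our construction at prices close to $(1,1,1)$ gives the following consequence, proved in Section V-C.

**Corollary 1.** *Under ETH, the lossy Wyner's CI of finite sources with arbitrary distortion tables has no polynomial-time $\kappa$-approximation for any constant $\kappa$.*

## IV. Proof of Theorem 1

We first describe a construction used for both theorems. From now on, $\boldsymbol\alpha\in\mathcal D^{NZ}$.

### A. The Source Associated with a Game

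A *game* has an ordered set of Boolean variables and disjoint question sets $\mathcal Q_1,\mathcal Q_2$ of sizes $k_1,k_2$. Each question $q$ has a set $V_q$ of at most $w$ variables and a nonempty set of allowed assignments to $V_q$.

An *answer* is a question together with one of its allowed assignments. Two answers are *consistent* if they agree on their shared variables. The game is *perfect* if some assignment to all variables has an allowed restriction to every $V_q$.

For $\mathbf q=(q_1,q_2)\in\mathcal Q_1\times\mathcal Q_2$ and an answer $s$ to $q_1$ or $q_2$, let $s[\mathbf q]\in\mathbb F_2^w$ be its restriction to $V_{q_1}\cap V_{q_2}$, padded with zeros. Given $k_0=2^l$, define an instance as follows.

- The source $X_1=X_2=X$ is uniform on the triples $x=(q_1,q_2,f)$, where $q_i\in\mathcal Q_i$ and $f:\mathbb F_2^w\to\mathbb F_2^l$ is affine.
- The letters of $\hat{\mathcal X}_i$ are the pairs $(s,z)$, where $s$ answers a question in $\mathcal Q_i$ and $z\in\mathbb F_2^l$.
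- The distortion $d_i(x,(s,z))$ is $0$ if $s$ answers $q_i$ and $f(s[\mathbf q])=z$. Otherwise it is $1$.

For a uniform affine $f$, each value $f(y)$ is uniform, and the values at two distinct points are independent. Write $\Gamma_i(x)$ for the set of letters with $d_i(x,\cdot)=0$, and put
$$\Lambda=\log k_0+\alpha_1\log k_1+\alpha_2\log k_2.$$

**Lemma 3.** *If the game is perfect, then $(\log k_0,\log k_1,\log k_2)$ is achievable at zero distortion, so $R_{\boldsymbol\alpha}(0,0)\le\Lambda$. For every game,*
$$R_{\boldsymbol\alpha}(0,0)\ge-\log\Theta,\qquad 
\Theta=\max_{\nu_1,\nu_2}\mathbb E\big[\nu_1(\Gamma_1(X))^{\alpha_1}\nu_2(\Gamma_2(X))^{\alpha_2}\big],\tag{4}$$
*where $\nu_i$ ranges over distributions on $\hat{\mathcal X}_i$.*

*Proof.* In a perfect game, let $s_q$ be the answer to $q$ given by the global assignment. Send $z=f(s_{q_1}[\mathbf q])=f(s_{q_2}[\mathbf q])$ on the common link, and send $q_i$ on link $i$. Decoder $i$ outputs $(s_{q_i},z)$.

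The bound (4) is a dual bound of the type used in [6] and [2, Lemma 3]. Take any feasible test channel, and let $\nu_i^u$ be the law of $\hat X_i$ given $U=u$. Since $\hat X_i\in\Gamma_i(X)$ almost surely,
$$I(X;\hat X_i|U)\ge-\mathbb E\log\nu_i^U(\Gamma_i(X)).$$
By Jensen's inequality, the objective in (1) is therefore at least
$$-\log\mathbb E\left[\frac{p(X)}{p(X|U)}\prod_{i=1}^2\nu_i^U(\Gamma_i(X))^{\alpha_i}\right]\ge-\log\Theta.\qquad\blacksquare$$

We will twice use the identity
$$a^{\alpha_1}b^{\alpha_2}=a^{t_2}b^{t_1}(ab)^{t_0},\qquad a,b\ge0.\tag{5}$$

### B. Reduction from Satisfiability

Given a 3-CNF formula with $m$ clauses, let each $\mathcal Q_i$ be a copy of the clause set. The allowed assignments for a clause are the satisfying assignments to its variables. Take $w=3$ and $k_0=2$, so that $|\mathcal X_1|=16m^2$. If the formula is satisfiable, then $R_{\boldsymbol\alpha}(0,0)\le\Lambda$.

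Suppose it is unsatisfiable, and fix $\nu_1,\nu_2$. Let $\pi_i(q)$ be the $\nu_i$-mass of the letters answering $q$. Independently for each question, draw an answer from the corresponding conditional law, choosing arbitrarily if the mass is zero. Let $\omega_{\mathbf q}$ be the probability that the answers to $q_1$ and $q_2$ are consistent.

If all $m^2$ pairs were consistent, the answers would combine into a satisfying assignment. Hence $W_{\mathbf q}=(1+\omega_{\mathbf q})/2$ has average at most $1-1/(2m^2)$.

Put $u_i=\nu_i(\Gamma_i(x))$. For fixed $\mathbf q$, pairwise independence gives
$$\mathbb E_fu_i=\tfrac12\pi_i(q_i),\qquad
\mathbb E_f[u_1u_2]\le\tfrac12\pi_1(q_1)\pi_2(q_2)W_{\mathbf q}.$$
By (5), Hölder's inequality, and $W_{\mathbf q}^{t_0}\le W_{\mathbf q}^t$,
$$\mathbb E_f[u_1^{\alpha_1}u_2^{\alpha_2}]\le\tfrac12\pi_1(q_1)^{\alpha_1}\pi_2(q_2)^{\alpha_2}W_{\mathbf q}^{t}.$$
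Now average over the independent questions. Since $\alpha_i\le1-t$, the inequalities of Hölder and Jensen give
$$\mathbb E[u_1^{\alpha_1}u_2^{\alpha_2}]
\le\frac12\Big(\prod_i\mathbb E\,\pi_i^{\alpha_i/(1-t)}\Big)^{1-t}(\mathbb EW)^t
\le2^{-\Lambda}\Big(1-\frac1{2m^2}\Big)^t.$$
Lemma 3 yields
$$R_{\boldsymbol\alpha}(0,0)\ge\Lambda+\frac t{2m^2}=\Lambda+\frac{8t}{|\mathcal X_1|}.$$
An estimate within $t/|\mathcal X_1|$ therefore decides satisfiability. $\blacksquare$

## V. Proof of Theorem 2

The sharp factor requires games in which even large collections of answers have few consistent pairs. A *consistency graph* of a game is a finite simple graph whose vertices carry answers, with repetitions allowed, such that:

- adjacent vertices carry consistent answers;
- the neighbors of each vertex answer distinct questions.

**Lemma 4.** *Fix positive integers $b_1,b_2,C$. Given a 3-CNF formula $\varphi$ with a sufficiently large number $m_0$ of clauses, an algorithm running in time $2^{o(m_0)}$ either correctly declares $\varphi$ unsatisfiable or outputs a game and an integer $\lambda$. With $\Delta=2^\lambda$, the output has the following properties.*

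1. *We have $k_i=\Delta^{b_i}$ for $i=1,2$. As $m_0\to\infty$, we have $\lambda\to\infty$ and $w\lambda=o(m_0)$.*
2. *If $\varphi$ is satisfiable, the game is perfect.*
3. *If $\varphi$ is unsatisfiable, every consistency graph on $K\le\Delta^C$ vertices has at most $\Delta K$ edges.*

*Proof.* See Appendix B. $\blacksquare$

Choose an integer $g\ge\max\{6,1/\varepsilon\}$ for which all three numbers $b_j=g/t_j$ are integers. Choose an integer $C$ with
$$(C-1)\min\{\alpha_1,\alpha_2\}\ge g+\frac g{\gamma-1}.\tag{6}$$
Apply Lemma 4, and form the source of Section IV-A with $k_0=\Delta^{b_0}$. Then
$$k_j^{t_j}=\Delta^g\quad(j=0,1,2),\qquad \Lambda=\frac{g\lambda}{\gamma-1}.\tag{7}$$
Since $|\mathcal X_1|=k_1k_2k_0^{w+1}$ and $|\hat{\mathcal X}_i|\le k_0k_i2^w$, the instance is constructed in time $2^{o(m_0)}$.

If $\varphi$ is satisfiable, then $R_{\boldsymbol\alpha}(0,0)\le\Lambda$. We now assume that $\varphi$ is unsatisfiable and bound $\Theta$.

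### A. Coverage by Two Codebooks

Let $S_i\subseteq\hat{\mathcal X}_i$ have size at most $K_i$, where $K_i\ge1$ and $K_1+K_2\le\Delta^C$. Say that $x$ is *covered* if $S_i\cap\Gamma_i(x)\ne\emptyset$ for both $i$. We claim that the probability $P$ of being covered satisfies
$$P\le3\Delta^{1-g}\,2^{-\Lambda}K_1^{\alpha_1}K_2^{\alpha_2}.\tag{8}$$

Put $y_i=K_i/(k_0k_i)$. A fixed letter belongs to $\Gamma_i(X)$ with probability $1/(k_0k_i)$. Hence $P\le\min\{y_1,y_2\}$.

For each $\mathbf q$, let
$$S_i^{\mathbf q}=\{(s[\mathbf q],z):(s,z)\in S_i,\ s\text{ answers }q_i\}.$$
The letter $(\mathbf q,f)$ is covered exactly when the graph of $f$ meets both sets. This graph contains a given point with probability $1/k_0$, and two given distinct points with probability at most $1/k_0^2$. Thus the conditional probability of being covered is at most
$$\frac{|S_1^{\mathbf q}\cap S_2^{\mathbf q}|}{k_0}+\frac{|S_1^{\mathbf q}||S_2^{\mathbf q}|}{k_0^2}.\tag{9}$$

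For every $\mathbf q$ and every point of $S_1^{\mathbf q}\cap S_2^{\mathbf q}$, join one preimage in $S_1$ to one preimage in $S_2$. The joined letters carry consistent answers. Each letter has at most one image for a given $\mathbf q$, so it has at most one neighbor answering any given question. The result is a consistency graph, and Lemma 4 gives
$$\sum_{\mathbf q}|S_1^{\mathbf q}\cap S_2^{\mathbf q}|\le\Delta(K_1+K_2).$$

Also $\sum_{\mathbf q}|S_1^{\mathbf q}||S_2^{\mathbf q}|\le K_1K_2$. Averaging (9) therefore gives $P\le y_1y_2+\Delta y_2/k_1+\Delta y_1/k_2$. Together with $P\le\min\{y_1,y_2\}$, this implies
$$P\le\min\{y_1,y_2,y_1y_2\}+\Delta\min\{y_1,y_2/k_1\}+\Delta\min\{y_2,y_1/k_2\}.$$

These three terms correspond to the three degenerate systems. Write $M=2^{-\Lambda}K_1^{\alpha_1}K_2^{\alpha_2}$. By (5), the first minimum is at most
$$y_1^{\alpha_1}y_2^{\alpha_2}=Mk_0^{-t_0}.$$
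The second minimum is at most
$$y_1^{1-\alpha_2}(y_2/k_1)^{\alpha_2}=MK_1^{-t_0}k_1^{-t_1}\le Mk_1^{-t_1}.$$
Symmetrically, the third is at most $Mk_2^{-t_2}$. Now (7) proves (8).

### B. Lower Bound on the RD Function

Fix $\nu_1,\nu_2$, and put $u_i(x)=\nu_i(\Gamma_i(x))$. By (6) and (7), the letters with $\min_iu_i(x)\le\Delta^{1-C}$ contribute at most $\Delta^{-g}2^{-\Lambda}$ to the expectation in (4).

Divide the remaining letters into at most $(C\lambda)^2$ classes of the form
$$1/K_i<u_i(x)\le2/K_i,\qquad i=1,2,$$
where each $K_i$ is a power of two between $2$ and $\Delta^{C-1}$.

For a given class, form $S_i$ from $K_i$ samples of $\nu_i$, with all samples independent. Each letter of the class is covered with probability at least $(1-e^{-1})^2>1/3$. The probability of the class is therefore at most three times the right side of (8).

On the class, $u_1^{\alpha_1}u_2^{\alpha_2}\le4K_1^{-\alpha_1}K_2^{-\alpha_2}$. Its contribution is thus at most $36\Delta^{1-g}2^{-\Lambda}$. For large $\lambda$, summing over the classes gives
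$$\Theta\le(1+36C^2\lambda^2)\Delta^{1-g}2^{-\Lambda}\le\Delta^{2-g}2^{-\Lambda}.$$
By Lemma 3 and (7),
$$R_{\boldsymbol\alpha}(0,0)\ge\Lambda+(g-2)\lambda
=\Big(\gamma-\frac{2(\gamma-1)}g\Big)\Lambda\ge\Big(\gamma-\frac\varepsilon2\Big)\Lambda.\tag{10}$$

For a satisfiable formula, a $(\gamma-\varepsilon)$-approximation with $\tau=1$ returns at most $(\gamma-\varepsilon)\Lambda+1$. Since $\Lambda\to\infty$, this is eventually smaller than the bound in (10). A polynomial-time approximation would therefore decide satisfiability in time $2^{o(m_0)}$, contradicting ETH. $\blacksquare$

### C. Extensions and Proof of Corollary 1

*Positive distortion.* Fix a default answer to each question. Given a test channel with distortions at most $D$, replace every output outside $\Gamma_i(X)$ by the default answer to $q_i$ and its correct hash value. The new output satisfies $H(\hat X_i'|\hat X_i)\le1+D\log(k_0k_i)$. Hence
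$$R_{\boldsymbol\alpha}(0,0)-2-2D\Lambda\le R_{\boldsymbol\alpha}(D,D)\le R_{\boldsymbol\alpha}(0,0).$$
The lower bound of Theorem 2 therefore holds at every fixed rational $D_1=D_2\in[0,\varepsilon/8]$.

*Squared error.* Replace $X_i$ by the indicator vector of $\Gamma_i(X)$, and replace each reconstruction letter by the corresponding unit vector. Their squared distance is $|\Gamma_i(X)|-1+2d_i$, so the level $D_i=\mathbb E|\Gamma_i(X)|-1$ imposes the original constraint. This constraint depends on $X$ only through the two vectors. By data processing, the value of (1) is unchanged.

*Proof of Corollary 1.* Use the construction above with rational prices $\alpha_1=\alpha_2=a\in(1/2,1)$, and put $L=\log(k_0k_1k_2)$. Any pair of reconstruction letters has zero distortion for at most a fraction $2^{-L}$ of the source letters. Thus $R_{12}\ge L$. If $\varphi$ is satisfiable, Lemma 3 gives $R_{12}=L$ and $C_W\le\log k_0$.

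Since $R_{12}$ is the value of a convex program, we can first reject all instances with $R_{12}>L+1$ without rejecting any satisfiable one. For a remaining unsatisfiable instance, the triple attaining $C_W$ gives
$$R_{\boldsymbol\alpha}(0,0)\le(1-a)C_W+aL+1.$$
We also have $\Lambda=(1-a)\log k_0+aL$ and $g\lambda=(2a-1)\log k_0$. By (10) and $g\ge6$,
$$C_W\ge\frac{(g-2)\lambda-1}{1-a}\ge\frac{2a-1}{2(1-a)}\log k_0.$$
Choose $a$ so that the last coefficient exceeds $\kappa$. Since $\log k_0\to\infty$, a $\kappa$-approximation distinguishes the two cases. $\blacksquare$

## VI. Conclusion

We studied the complexity of the Gray-Wyner RD function for finite sources with arbitrary distortion tables, at fixed rational prices. Outside the nondegenerate triangle, two links suffice and the function can be computed in polynomial time. Inside the triangle, computation is NP-hard, and the best two-link system is within the factor (3), which is at most $8/7$. Under ETH, no polynomial-time algorithm has a better constant worst-case factor.

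## Appendix A. Disjoint Short Walks

This appendix proves the graph lemma needed for Lemma 4. Related results on short paths with disjoint colors appear in work on rainbow subdivisions, such as [13].

**Lemma 5.** *For every $C\ge1$ and $\beta\in(0,1)$, there is an integer $\ell_0$ such that the following holds for all sufficiently large $\Delta$. Let $G$ be a nonempty graph with at most $\Delta^C$ vertices and minimum degree at least $\Delta$. Suppose its vertices are colored so that the neighbors of each vertex have distinct colors.*

*Call two vertices linked if they are joined by at least $\sqrt\Delta/\ell_0$ walks, of lengths between $2$ and $\ell_0$, whose sets of interior colors are pairwise disjoint. Then there is a distribution $\mu$ on the vertices that gives each color mass at most $1/\Delta$, and under which two independent samples are linked with probability at least $1-\beta$.*

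*Proof.* Let $Y_0,Y_1,\ldots$ be the simple random walk with $Y_0$ drawn in proportion to degree. This walk is stationary and reversible. Put $H_j=H(Y_j|Y_0)$, so that $0\le H_j\le C\log\Delta$.

Set $\ell_0=2^{\lceil8C/\beta\rceil}$. Telescoping over powers of two gives an $h$ with $\ell:=2h\le\ell_0$ and
$$H_{2h}-H_h\le(\beta/8)\log\Delta.\tag{11}$$

Call a pair $(y,y')$ *blocked* if some set $\mathcal B(y,y')$ of at most $\sqrt\Delta$ colors meets the interior of every walk of length $\ell$ between them. Choose these sets symmetrically in $y,y'$, and put $\mathcal B(y,y')=\emptyset$ for unblocked pairs. An unblocked pair is linked, because walks with disjoint interior colors can be chosen greedily until they use more than $\sqrt\Delta$ colors.

Let $\mathcal E_j$ be the event that the color of $Y_j$ belongs to $\mathcal B(Y_0,Y_\ell)$. If $(Y_0,Y_\ell)$ is blocked, then $\mathcal E_j$ occurs for some $0<j<\ell$.

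Compare the law of $(Y_0,Y_{j-1},Y_j,Y_\ell)$ with the law obtained by resampling $Y_j$ as a uniform neighbor of $Y_{j-1}$. By the Markov property, the relative entropy of the first law with respect to the second is
$$I(Y_j;Y_0,Y_\ell|Y_{j-1})=H_{\ell-j+1}-H_{\ell-j}.$$
Under the second law, $\mathcal E_j$ has probability at most $\Delta^{-1/2}$. Data processing for the indicator of $\mathcal E_j$ gives
$$\tfrac12\Pr(\mathcal E_j)\log\Delta-1\le H_{\ell-j+1}-H_{\ell-j}.$$

Summing over $1\le j\le h$ and using (11), we obtain
$$\sum_{j=1}^h\Pr(\mathcal E_j)\le\frac\beta4+\frac{\ell_0}{\log\Delta}.$$
Reversibility gives the same bound for $h\le j<\ell$. For large $\Delta$, the endpoints are therefore linked with probability at least $1-\beta$.

Fix a vertex $y$ for which this remains true conditionally on $Y_h=y$. Given this event, $Y_0$ and $Y_\ell$ are independent, and each has the law $\mu$ of the endpoint of an $h$-step walk from $y$. The last step of that walk reaches any given color with probability at most $1/\Delta$. $\blacksquare$

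## Appendix B. Proof of Lemma 4

We use the quasi-linear PCP theorem [16], [17], as stated in [11, Theorem 6]. There are constants $\eta>0$ and $B,c\in\mathbb N$, and a polynomial-time map from 3-CNF formulas $\varphi$ with $m_0$ clauses to 3-CNF formulas $\varphi'$ with $m=O(m_0\log^cm_0)$ clauses, such that:

- each variable of $\varphi'$ occurs in at most $B$ clauses;
- if $\varphi$ is satisfiable, so is $\varphi'$;
- otherwise, every assignment violates at least $\eta m$ clauses of $\varphi'$.

By taking disjoint copies, assume $m\ge m_0$. After unused variables are deleted, the number $n$ of variables satisfies $m/B\le n\le3m$. Set
$$\delta=\lceil\log m\rceil^{-c-2},\qquad\lambda=\lfloor\sqrt{\log m}\rfloor,\qquad\beta=\frac\eta{300B^3},$$
and take $\ell_0$ from Lemma 5. Note that $\Delta=m^{o(1)}$ and $1/\delta=\Delta^{o(1)}$.

**1) Construction of the game.** Take $k_i=\Delta^{b_i}$ questions on side $i$. As in [11], each question $q$ receives a set $E_q$ of clauses. The set $V_q$ consists of their variables, and an assignment is allowed if it satisfies all of $E_q$.

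For a variable $v$ occurring in $\deg v$ clauses, put $p_v=1-(1-\delta)^{\deg v}\in[\delta,B\delta]$. For a set $J$ of questions and a clause $\sigma$, define
$$\xi_J(v)=\prod_{q\in J}\frac{\mathbf 1\{v\in V_q\}}{p_v},\qquad
\zeta_J(\sigma)=\prod_{q\in J}\frac{\mathbf 1\{\sigma\in E_q\}}\delta.$$
Write $\langle\cdot\rangle$ for the uniform average over variables or clauses, as appropriate. We choose the sets $E_q$ so that
$$|\langle\xi_J\rangle-1|\le m^{-1/3},\qquad|\langle\zeta_J\rangle-1|\le m^{-1/3}
\qquad\text{for all }|J|\le2\ell_0.\tag{12}$$

To find such sets, first include each clause in each $E_q$ independently with probability $\delta$. Every term of each average has mean one and second moment at most $\delta^{-2\ell_0}$. It is also independent of all but at most $3B$ terms of that average. There are $m^{o(1)}$ sets $J$, so the sum of all squared deviations in (12) has expectation at most $m^{-1+o(1)}$.

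This sum expands into polynomially many terms, each depending on a bounded number of the random choices. The method of conditional expectations therefore finds, in deterministic polynomial time, an outcome for which the sum is at most $m^{-2/3}$. This outcome satisfies (12).

In particular, for distinct questions $q,q'$,
$$|V_q|\le3|E_q|\le6\delta m,\qquad |V_q\cap V_{q'}|\le2B^2\delta^2n\le6B^2\delta^2m.\tag{13}$$
Taking $w=\lceil6\delta m\rceil$ gives $w\lambda=o(m_0)$, and all allowed assignments can be listed in time $2^{o(m_0)}$. If some question has none, declare $\varphi$ unsatisfiable. Otherwise, properties 1 and 2 hold.

**2) A variance bound.** Let $J_1,J_2,\ldots$ be disjoint sets of at most $\ell_0$ questions. Give them nonnegative weights $\theta_j\le\ell_0/\sqrt\Delta$ that sum to one. For $\chi=\xi$ or $\chi=\zeta$, we have $\chi_{J_j}^2\le\delta^{-\ell_0}\chi_{J_j}$, and $\chi_{J_j}\chi_{J_{j'}}=\chi_{J_j\cup J_{j'}}$ when $j\ne j'$. Expanding the square and applying (12) gives
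$$\Big\langle\Big(\sum_j\theta_j\chi_{J_j}-1\Big)^2\Big\rangle
\le\frac{2\ell_0\delta^{-\ell_0}}{\sqrt\Delta}+3m^{-1/3}=o(\delta^2).\tag{14}$$

**3) Upper bound on disagreement.** Suppose $\varphi$ is unsatisfiable and some nonempty consistency graph on at most $\Delta^C$ vertices has minimum degree at least $\Delta$. Color each vertex by its question, and take $\mu$ from Lemma 5. For two independent samples from $\mu$, let $Z$ count the variables to which both assign a value and on which they differ.

Suppose first that the samples are linked, and let $J_j$ be the interior color sets of the linking walks. If both samples assign $v$ and $\xi_{J_j}(v)>0$ for some $j$, then every vertex on that walk assigns $v$. Consistency along the walk forces the samples to agree at $v$. Thus all $\xi_{J_j}$ vanish at every variable counted by $Z$. Applying (14) with equal weights gives $Z=o(\delta^2m)$, uniformly over linked pairs.

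The samples answer the same question with probability at most $1/\Delta$. This case contributes at most $n/\Delta=o(\delta^2m)$ to $\mathbb EZ$. The remaining pairs have probability at most $\beta$ and satisfy (13). Hence
$$\mathbb EZ\le(6B^2\beta+o(1))\delta^2m=\Big(\frac\eta{50B}+o(1)\Big)\delta^2m.\tag{15}$$

**4) Lower bound on disagreement.** Apply (14) to $\zeta$, using singleton sets weighted by the $\mu$-masses of the questions. It follows that all but $o(m)$ clauses belong to $E_q$ with probability at least $\delta/2$, where $q$ is the question of a $\mu$-sample.

Define $\psi(v)$ to be the value of larger $\mu$-mass among the vertices that assign $v$, breaking ties arbitrarily. For large $m$, the assignment $\psi$ violates at least $\eta m/2$ of the clauses just described.

Fix such a clause $\sigma$. Every answer to a question containing $\sigma$ satisfies it, and so differs from $\psi$ on one of its at most three variables. Some variable of $\sigma$ therefore receives its minority value with mass at least $\delta/6$. Two independent samples disagree at this variable with probability at least $2(\delta/6)^2$.

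Each variable occurs in at most $B$ clauses, so there are at least $\eta m/(2B)$ such variables. Consequently,
$$\mathbb EZ\ge\frac\eta{36B}\delta^2m,$$
which contradicts (15) for large $m$.

Every nonempty consistency graph on at most $\Delta^C$ vertices therefore has a vertex of degree less than $\Delta$. Induced subgraphs of consistency graphs are again consistency graphs, so deleting such vertices one at a time proves property 3. $\blacksquare$

## References

[1] R. M. Gray and A. D. Wyner, "Source coding for a simple network," *Bell Syst. Tech. J.*, vol. 53, 1974.

[2] G. Chen, Y. Xu, L. Liu, T. Song, and J. Hu, "Computing the rate-distortion function of Gray-Wyner system," arXiv:2009.09683.

[3] K. Viswanatha, E. Akyol, and K. Rose, "The lossy common information of correlated sources," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] E. Sula and M. Gastpar, "The Gaussian lossy Gray-Wyner network," arXiv:2002.01348.

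[5] L. Yu, "Gray-Wyner and mutual information regions for doubly symmetric binary sources and Gaussian sources," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[6] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[7] E. Tuncel and K. Rose, "Computation and analysis of the N-layer scalable rate-distortion function," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[8] R. Bruno and U. Vaccaro, "Wyner's common information and the common entropy are NP-hard to compute," arXiv:2610.15402.

[9] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," arXiv:1909.02479.

[10] S. Barman and O. Fawzi, "Algorithmic aspects of optimal channel coding," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[11] I. Dinur and P. Manurangsi, "ETH-hardness of approximating 2-CSPs and directed Steiner network," arXiv:1805.03867.

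[12] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[13] T. Jiang, S. Letzter, A. Methuku, and L. Yepremyan, "Rainbow subdivisions of cliques," *Random Struct. Algorithms*, 2024.

[14] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[15] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, 2007.

[17] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Comput.*, vol. 38, 2008.
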